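\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cop}{\mathcal{COP}(p)}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Inertia of a Copositive Matrix and the Topology of Its Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalized zeros of a copositive matrix form a union of polytopes indexed by
the maximal cliques of its minimal zeros graph, and every graph is realized in
this way. We study how many positive and negative eigenvalues a realization needs.

For $r,k\ge1$, we prove that the nonempty zero sets of copositive matrices with at
most $r$ positive and at most $k$ negative eigenvalues have exactly the homotopy
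types of the polyhedra of dimension less than $r$ in the $(k-1)$-sphere. The
nonempty zero sets of nonsingular copositive matrices with $k$ negative
eigenvalues are, up to piecewise linear homeomorphism, exactly the polyhedra in
that sphere. A triangle-free graph is the minimal zeros graph of a copositive
matrix with at most three negative eigenvalues if and only if it is planar. In
contrast, some graphs whose clique complex is a $3$-sphere need more than four
negative eigenvalues.
\end{abstract}

\section{Introduction}

A real symmetric matrix $X$ is \emph{copositive} if $t^\top Xt\ge0$ for every
nonnegative vector $t$. Such matrices give conic formulations of many hard
problems of quadratic and combinatorial optimization \cite{Bomze}. The nonzero
nonnegative vectors at which the form vanishes are the \emph{zeros} of $X$. They
are a basic tool for studying the boundary of the copositive cone \cite{Hild}.

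Kostyukova and Tchemisova \cite{KT} attached to $X$ its \emph{minimal zeros
graph}. They proved that the maximal cliques of this graph give the unique minimal
representation of the set of normalized zeros as a union of polytopes. They also
realized every graph $G$ as a minimal zeros graph, using the adjacency matrix of
the complement of $G$.

That matrix can be very far from positive semidefinite. An independent set of size
$a$ in $G$ gives it at least $a-1$ negative eigenvalues, so for a triangle-free
planar graph on $n$ vertices it has at least $n/4-1$ of them. Some negative
eigenvalues are unavoidable, because a positive semidefinite matrix has a convex
zero set. The purpose of this paper is to find how far the realization can be
improved in this respect. We obtain three exact answers for nonempty zero sets and
$r,k\ge 1$.
\begin{itemize}
\item With at most $r$ positive and at most $k$ negative eigenvalues, the possible
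homotopy types of the zero set are those of the polyhedra of dimension less than
$r$ in the $(k-1)$-sphere (Theorem \ref{T1}).
\item For nonsingular matrices with $k$ negative eigenvalues, the possible zero
sets are, up to piecewise linear homeomorphism, the polyhedra in the
$(k-1)$-sphere (Theorem \ref{T2}).
\item A triangle-free graph can be realized with at most three negative
eigenvalues if and only if it is planar (Theorem \ref{T3} and Corollary
\ref{Cplanar}).
\end{itemize}
The order of the matrices is not restricted in these statements.

Spectra of copositive matrices were studied in \cite{JR,Jarg}, and spectra of
matrices with zero diagonal and a given graph in \cite{Dahl}. The closest
construction known to us is due to Charles, Farber, Johnson and Kennedy-Shaffer
\cite{CFJK}. They found arbitrarily large nonnegative symmetric matrices with zero
diagonal and only two nonpositive eigenvalues, which corresponds here to graphs
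without edges. In the other direction, Chen and Zhang \cite{CZ} recently proved a
conjecture of Kwan and Wigderson \cite{KW}: for almost all graphs on $n$ vertices,
a symmetric matrix vanishing on the diagonal and on the edges has
$\Omega(n/\log n)$ nonpositive eigenvalues. Our planarity criterion resembles that
of Colin de Verdi\`ere \cite{CdV} (see also \cite{KLV}), but his parameter
maximizes the corank of a matrix with one negative eigenvalue.

Our lower bounds use a projection that is familiar in pseudo-Riemannian geometry,
where it is applied to sets of isotropic vectors whose pairwise products have one
sign (see, \emph{e.g.}, \cite{DGK}). For other relations between inertia and the
homology of quadratic inequalities, see \cite{AL}. The main contribution of this
paper consists of the constructions that attain the bounds.

The paper is organized as follows. Section 2 fixes the notation and states the
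problem. Section 3 proves the lower bounds. In sections 4 and 5, we construct
matrices whose zero sets have a given homotopy type and a given piecewise linear
type. Section 6 treats a prescribed graph. Section 7 contains two examples that
show the limits of the result of section 6.

\section{Problem statement and notation}

Let $\cop$ be the cone of copositive $p\times p$ matrices, let $e_1,\dots,e_p$ be
the standard basis of $\R^p$, and let $\|\cdot\|$ be the Euclidean norm. For
$X\in\cop$, the set of \emph{normalized zeros} is
$$T_0=T_0(X):=\{t\in\R^p:\ t\ge{\bf 0},\ \|t\|_1=1,\ t^\top Xt=0\}.$$
We always assume that $T_0\ne\emptyset$. Evaluating the form at $t+t'$ gives
\begin{equation}\label{pos}
t^\top Xt'\ge0\quad\forall\, t,t'\in T_0.
\end{equation}

A zero is \emph{minimal} if its support does not strictly contain the support of
another zero. Let $\tau(j)$, $j\in J$, be the normalized minimal zeros of $X$.
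The \emph{minimal zeros graph} $G(X)$ has the finite vertex set $J$, and distinct
$i,j$ are adjacent if $\tau(i)^\top X\tau(j)=0$. Let $J(s)$, $s\in S$, be its
maximal cliques. By \cite[Proposition 3]{KT},
\begin{equation}\label{rep}
T_0=\bigcup_{s\in S}T_0(s),\qquad T_0(s):={\rm conv}\{\tau(j),\ j\in J(s)\}.
\end{equation}

Denote by $n_+(X)$ and $n_-(X)$ the numbers of positive and negative eigenvalues
of $X$, counted with multiplicity. Recall that $n_\pm(E^\top XE)\le n_\pm(X)$ for
every matrix $E$ with $p$ rows.

A \emph{polyhedron} will mean a nonempty finite union of convex polytopes. We
abbreviate ``piecewise linear'' to PL, and ``embeds'' always refers to a PL
embedding. Our model of the $(k-1)$-sphere is the boundary of the cross-polytope,
$$\Sigma^{k-1}:=\{y\in\R^k:\ \|y\|_1=1\}.$$

The \emph{clique complex} $\Delta(G)$ of a graph $G$ consists of the simplices
${\rm conv}\{e_v,\ v\in C\}$, where $C$ runs over the cliques of $G$. We use the
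same symbol for their union. A simplicial complex is \emph{flag} if every clique
of its graph spans a simplex.

Let $\cB(G)$ be the set of symmetric nonnegative matrices $B$, indexed by the
vertices of $G$, such that $B_{uv}=0$ exactly when $u$ and $v$ are equal or
adjacent. The normalized minimal zeros of such a matrix are the vectors $e_v$,
and
\begin{equation}\label{BG}
G(B)=G,\qquad T_0(B)=\Delta(G)\qquad\forall B\in\cB(G).
\end{equation}
For example, the matrix
$$H_k:=\begin{pmatrix}0&I_k\\ I_k&0\end{pmatrix}$$
has $n_+(H_k)=n_-(H_k)=k$. It corresponds to the graph of the cross-polytope, so
$T_0(H_k)$ is PL homeomorphic to $\Sigma^{k-1}$.

If $G(X)=G$, then the matrix with entries $\tau(i)^\top X\tau(j)$ belongs to
$\cB(G)$ and has the form $E^\top XE$. Hence
$$\nu(G):=\min\{n_-(X):\ X\mbox{ copositive},\ G(X)=G\}=\min_{B\in\cB(G)}n_-(B).$$

Our aim is to describe the sets $T_0(X)$ that can occur under given bounds on
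$n_+(X)$ and $n_-(X)$, and to study the graphs with small $\nu(G)$.

\section{Lower bounds on the inertia}

In this section, $X\in\cop$ satisfies $n_+(X)\le r$ and $n_-(X)\le k$, where
$r,k\ge1$. Write
$$X=U^\top U-V^\top V,\qquad U\in\R^{r\times p},\quad V\in\R^{k\times p},$$
and let $L(s)$ be the linear span of $T_0(s)$.

\begin{lemma}\label{L1}
The following statements hold.
\begin{enumerate}
\item[(a)] $T_0(s)=\{t\in T_0:\ \tau(j)^\top Xt=0\ \ \forall j\in J(s)\}$ for all
$s\in S$.
\item[(b)] $\|Uz\|=\|Vz\|$ for $z\in L(s)$. In particular, $\dim VL(s)\le r$, and
$Vz={\bf0}$ implies $Xz={\bf0}$ for $z\in L(s)$.
\item[(c)] If $t,t'\in T_0$, $c>0$ and $Vt=cVt'$, then $Xt=cXt'$, and $t,t'$
belong to the same polytopes $T_0(s)$.
\end{enumerate}
\end{lemma}

{\bf Proof.} The form $z^\top Xz'$ vanishes on $L(s)\times L(s)$, since $J(s)$ is
a clique. This gives (b) and the inclusion ``$\subset$'' in (a).

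Let $t$ belong to the right-hand side of (a). By (\ref{rep}), it is a convex
combination with positive coefficients of vectors $\tau(i)$, $i\in C$, where $C$
is a clique. By (\ref{pos}), $\tau(j)^\top X\tau(i)=0$ for $j\in J(s)$ and
$i\in C$. Thus $C\cup J(s)$ is a clique, so $C\subset J(s)$ and $t\in T_0(s)$.

For (c), put $z=t-ct'$. Then $Vz={\bf0}$ and
$$\|Uz\|^2=z^\top Xz=-2c\,t^\top Xt'\le0.$$
Hence $Xz={\bf0}$, and the last assertion follows from (a). $\ \Box$

\medskip

If $Vt\ne{\bf0}$ for all $t\in T_0$, we define
$$\varphi:T_0\to\Sigma^{k-1},\qquad \varphi(t):=Vt/\|Vt\|_1.$$

\begin{proposition}\label{P1}
The set $T_0$ is homotopy equivalent to a polyhedron in $\Sigma^{k-1}$ of
dimension less than $r$.
\end{proposition}

{\bf Proof.} Suppose that $Vt={\bf0}$ for some $t\in T_0$. By parts (b) and (a) of
Lemma \ref{L1}, $t$ lies in every $T_0(s)$. Then $T_0$ is star-shaped, and hence
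homotopy equivalent to a point.

Otherwise $\varphi$ is defined. The set $\varphi(T_0(s))$ is the intersection of
$\Sigma^{k-1}$ with a polyhedral cone of dimension at most $r$. Thus
$\varphi(T_0)$ is a polyhedron of dimension less than $r$. By Lemma \ref{L1}(c),
for every nonempty $S'\subset S$,
$$\bigcap_{s\in S'}\varphi(T_0(s))=\varphi(D),\quad\mbox{where }
D:=\bigcap_{s\in S'}T_0(s).$$
If $D\neq\emptyset$, then $\varphi(D)$ is the intersection of $\Sigma^{k-1}$ with
the convex cone $\{cVt:\ c>0,\ t\in D\}$, which does not contain the origin. A
normalized straight-line homotopy contracts $\varphi(D)$ to a point.

So the covers $\{T_0(s)\}$ of $T_0$ and $\{\varphi(T_0(s))\}$ of $\varphi(T_0)$
have the same nerve, and all their nonempty intersections are contractible
polyhedra. By the nerve theorem \cite[Theorem 10.6]{Bj}, both spaces are homotopy
equivalent to this nerve. $\ \Box$

\medskip

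Call $X$ \emph{faithful} if $L(s)\cap\ker X=\{{\bf0}\}$ for all $s\in S$. Every
nonsingular copositive matrix is faithful.

\begin{proposition}\label{P2}
If $X$ is faithful, then $\varphi$ is defined and injective, and $T_0$ embeds in
$\Sigma^{k-1}$.
\end{proposition}

{\bf Proof.} The map is defined by Lemma \ref{L1}(b). If
$\varphi(t)=\varphi(t')$, then Lemma \ref{L1}(c) gives $t-ct'\in L(s)\cap\ker X$
for some $s$ and $c>0$. Hence $t=ct'$, and $c=1$ by normalization.

Triangulate $T_0$ so that no coordinate of $Vt$ changes sign on any simplex. On
each simplex, $\varphi$ is an injective projective map, so the image is a simplex.
These images form an isomorphic triangulation of $\varphi(T_0)$. Thus
$\varphi(T_0)$ is PL homeomorphic to $T_0$. $\ \Box$

\begin{lemma}\label{Lman}
If $T_0$ is a closed manifold of positive dimension, then $X$ is faithful.
\end{lemma}

{\bf Proof.} Fix $s\in S$. Since $T_0$ is not convex, $J(s)\ne J$. Consider the
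linear functions $\lambda_j(t):=\tau(j)^\top Xt$, $j\in J\setminus J(s)$. Each is
nonnegative on $T_0(s)$ and, by maximality of $J(s)$, not identically zero there.
So all of them are positive on the relative interior of $T_0(s)$.

Conversely, suppose that all of them are positive at $t\in T_0(s)$. Then $t$ lies
in no other polytope of (\ref{rep}), so $T_0$ coincides with $T_0(s)$ near $t$.
As $T_0$ is a manifold without boundary, $t$ is a relative interior point of
$T_0(s)$.

Now let ${\bf0}\ne z\in L(s)\cap\ker X$, and take $t$ in the relative interior of
$T_0(s)$. The cone generated by $T_0(s)$ contains no line, so the line $t+\R z$
meets its relative boundary at a point $t'$. We have
$\lambda_j(t')=\lambda_j(t)>0$ for all $j\in J\setminus J(s)$. Hence
$t'\ne{\bf0}$, and the point $t'/\|t'\|_1$ contradicts the previous paragraph.
$\ \Box$

\section{Constructing a zero set of a given homotopy type}

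In this section, we show that Proposition \ref{P1} is the only restriction on the
homotopy type. A \emph{grid complex} in $\R^d$ is a nonempty finite subcomplex of
the subdivision of $\R^d$ into cubes with vertex set $h\mathbb Z^d$, where $h>0$.
Its cells of all dimensions will be called cubes.

\begin{lemma}\label{Lgrid}
Let $Q$ be a grid complex in $\R^d$ of dimension at most $m$. There is a symmetric
nonnegative integer matrix $B$ with $n_+(B)\le m+1$ and $n_-(B)\le d+1$ such that
$T_0(B)$ is homeomorphic to $Q$.
\end{lemma}

{\bf Proof.} Rescale so that $h=2$. The center of each cube is an integer vector
$x$, and the dimension of the cube is the number $o(x)$ of odd coordinates of $x$.
Index the rows and columns of $B$ by the centers of the cubes of $Q$, and set
\begin{equation}\label{explicit}
B_{xy}:=\|x-y\|^2-|o(x)-o(y)|.
\end{equation}
We have
$$\|x-y\|^2\ \ge\ |\{i:\ x_i-y_i\mbox{ is odd}\}|\ \ge\ |o(x)-o(y)|.$$
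The first inequality is an equality exactly when $\|x-y\|_\infty\le1$. The second
is an equality exactly when the sets of odd positions of $x$ and $y$ are nested.
Thus $B_{xy}\ge0$, and $B_{xy}=0$ exactly when one of the two cubes is a face of
the other. By (\ref{BG}), $T_0(B)$ is isomorphic to the barycentric subdivision
of $Q$.

Let $w(x)\in\R^m$ have ones in its first $o(x)$ positions and zeros elsewhere.
Then $|o(x)-o(y)|=\|w(x)-w(y)\|^2$, and therefore
\begin{align*}
\tfrac12\,t^\top Bt={}&\Big(\sum_xt_x\Big)
\Big(\sum_xt_x\big(\|x\|^2-\|w(x)\|^2\big)\Big)\\
&+\Big\|\sum_xt_xw(x)\Big\|^2-\Big\|\sum_xt_xx\Big\|^2.
\end{align*}
The first term is a difference of two squares of linear forms, which gives both
bounds. $\ \Box$

\medskip

The map $w$ comes from the classical folding of $\R^d$ onto one simplex by the
reflections that preserve the grid.

To apply Lemma \ref{Lgrid}, we must replace a polyhedron by a grid complex without
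raising either its dimension or the dimension of the ambient space. The collapsing
step below uses a pairing of cubes of the kind employed in discrete Morse theory
(cf.\ \cite{RWS}).

\begin{lemma}\label{Lcub}
Every polyhedron $Z\subset\R^d$, $d\ge1$, of dimension at most $m$ is homotopy
equivalent to a grid complex in $\R^d$ of dimension at most $m$.
\end{lemma}

{\bf Proof.} {\bf Step 1: a Morse function.} We use standard facts of differential
topology. Triangulate $Z$, take small balls about the vertices, much thinner tubes
about the remaining parts of the edges, and so on, and round the corners. This
gives a smooth regular neighborhood $W$ of $Z$ (see \cite{Hirsch62}). It is a
compact $d$-manifold with boundary, homotopy equivalent to $Z$, with one handle of
index $i$ for each $i$-simplex. A handle decomposition is induced by a Morse
function with one critical point of the same index for each handle
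\cite[Section 3]{Milnor}. Extending this function, we obtain a smooth
$F:\R^d\to\R$ such that $F(x)\to+\infty$ as $\|x\|\to\infty$, $W=\{F\le0\}$, zero
is a regular value, and all critical points in $W$ are nondegenerate of index at
most $m$.

By the Morse lemma and the disc theorem \cite[Chapters 6 and 8]{Hirsch76}, we may
compose $F$ with a diffeomorphism supported near these points so that each
critical point $c\in W$ has rational coordinates and
\begin{equation}\label{morse}
F(x)=F(c)+\sum_{i=1}^d\pm(x_i-c_i)^2\quad\mbox{near }c,
\end{equation}
with at most $m$ minus signs. Choose $h>0$ such that all these points lie in
$h\mathbb Z^d$. This allows arbitrarily small $h$, and we take $h$ as small as
needed below. Let $Q$ consist of the cubes all of whose vertices lie in $W$.

\medskip

{\bf Step 2: $Q$ is homotopy equivalent to $W$.} Fix $\delta,\eta>0$, independent
of $h$, such that $\|\nabla F\|_\infty\ge2\eta$ on $\{|F|\le\delta\}$. For small
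$h$,
$$\{F\le-\delta\}\subset Q\subset\{F\le\delta\},$$
and each partial derivative $\partial_iF$ varies by less than $\eta/2$ on every
cube that meets $Q$. Consider the flow
$$\dot x_i=-\theta(\partial_iF(x)),\quad i=1,\dots,d,\qquad
\theta(a):={\rm sign}(a)\max\{|a|-\eta,0\}.$$
The vector field is locally Lipschitz. The function $F$ does not increase along
trajectories, and it decreases at rate at least $2\eta^2$ on $\{|F|\le\delta\}$.

Let us show that no trajectory leaves $Q$. Let $x$ lie in the relative interior of
a cube $\sigma$ of $Q$, and set $I:=\{i:\ |\partial_iF(x)|>\eta/2\}$. For a short
time, only the coordinates $i\in I$ can change, and only in the direction
$-{\rm sign}\,\partial_iF(x)$. For each $i\in I$ in which $\sigma$ has zero width,
extend $\sigma$ by one grid step in this direction. The trajectory stays for a
short time in the resulting cube $\sigma'$. Every vertex of $\sigma'$ is reached
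from a vertex of $\sigma$ by such steps, and $F$ decreases along them. Hence
$\sigma'\subset Q$. Since $Q$ is closed, the trajectory stays in $Q$ forever.

Follow each trajectory until it reaches $\{F\le-\delta\}$. The stopping time is
continuous, because $F$ decreases strictly at the level $-\delta$. This gives
deformation retractions of both $Q$ and $W$ onto $\{F\le-\delta\}$.

\medskip

{\bf Step 3: $Q$ collapses to dimension at most $m$.} Order the vertices of $Q$ by
increasing values of $F$, breaking ties arbitrarily. Call the last vertex of a
cube its \emph{top}. By (\ref{morse}), a cube whose top is a critical point has
dimension at most $m$.

For every other vertex $x$ of $Q$, we can fix an index $i$ and a vector
$q(x)\in\{he_i,-he_i\}$ such that
\begin{equation}\label{step}
F(y+q(x))<F(y)<F(y-q(x))
\end{equation}
for all grid points $y$ with $\|y-x\|_\infty\le h$ and $y_i=x_i$. Indeed, in a
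fixed small neighborhood of a critical point $c$, any $i$ with $x_i\ne c_i$ will
do, by (\ref{morse}). On the rest of $W$ the gradient is bounded away from zero,
so for small $h$ some $\partial_iF$ has a constant nonzero sign on $x+[-h,h]^d$.

By (\ref{step}), the cubes of $Q$ with top $x$ split into pairs
$$\sigma,\qquad\sigma^+:=\sigma+[0,1]\,q(x),$$
where $\sigma$ has zero width in coordinate $i$. Remove all pairs with
$\dim\sigma\ge m$, in order of decreasing dimension and, within one dimension, in
decreasing order of tops.

Consider the moment when a pair with top $x$ and $\dim\sigma=j$ is to be removed.
No cube of dimension greater than $j+1$ remains. Every remaining $(j+1)$-cube is
the larger member of a pair whose top is not later than $x$. If such a cube
contains $\sigma$, then its top is $x$. It therefore extends in the direction
$q(x)$ and equals $\sigma^+$. Thus each removal is an elementary collapse and
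preserves the homotopy type. At the end, no cube of dimension greater than $m$ is
left. $\ \Box$

\begin{theorem}\label{T1}
For a polyhedron $Z$ and integers $r,k\ge1$, the following statements are
equivalent.
\begin{enumerate}
\item[(i)] $Z$ is homotopy equivalent to $T_0(X)$ for a copositive matrix $X$ with
$n_+(X)\le r$ and $n_-(X)\le k$.
\item[(ii)] $Z$ is homotopy equivalent to a polyhedron in $\Sigma^{k-1}$ of
dimension less than $r$.
\end{enumerate}
The matrix in (i) can be chosen nonnegative and integer, with zero diagonal.
\end{theorem}

{\bf Proof.} Proposition \ref{P1} shows that (i) implies (ii). Let
$Z'\subset\Sigma^{k-1}$ be as in (ii). If $Z'=\Sigma^{k-1}$, then $r\ge k$, and we
take $X=H_k$. If $Z'$ is a point, we take a zero matrix. In all other cases,
$k\ge2$ and $Z'$ misses a point of the sphere, so it embeds in $\R^{k-1}$. Apply
Lemmas \ref{Lcub} and \ref{Lgrid} with $d=k-1$ and $m=r-1$. $\ \Box$

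\medskip

In particular, every homotopy type that occurs with at most $k$ negative
eigenvalues already occurs for such a matrix of rank at most $2k$. The next
corollary evaluates the bounds for surfaces.

\begin{corollary}
A closed connected surface satisfies statement (i) of Theorem \ref{T1} if and only
if $r\ge3$ and $k\ge k_0$, where $k_0=3$ for the sphere, $k_0=4$ for the other
orientable surfaces, and $k_0=5$ for the nonorientable ones.
\end{corollary}

{\bf Proof.} The surface embeds in $\Sigma^{k_0-1}$, which gives sufficiency. Its
second homology group modulo $2$ is nonzero. Hence it is not homotopy equivalent
to a graph or to a proper subpolyhedron of $\Sigma^2$. If it is nonorientable,
then its first integer homology group has torsion. By Alexander duality, this is
impossible for a polyhedron in $\Sigma^3$. $\ \Box$

\section{Construction of a nonsingular matrix with a given zero set}

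We now show that Proposition \ref{P2} is also sharp. Let $ab$ be an edge of a
graph $G$. Define $G'$ by deleting this edge and adding a vertex $w$ adjacent to
$a$, to $b$, and to their common neighbors. The cliques of $G'$ are the cliques
$C$ of $G$ that do not contain both $a$ and $b$, together with the sets
$C\cup\{w\}$ for those $C$ among them for which $C\cup\{a,b\}$ is a clique of $G$.
Thus $\Delta(G')$ is the stellar subdivision of $\Delta(G)$ at the edge $ab$. This
is a standard operation on flag complexes (see \cite{LN}).

\begin{lemma}\label{Lsub}
If $\cB(G)$ contains a nonsingular matrix with $k$ negative eigenvalues, then so
does $\cB(G')$.
\end{lemma}

{\bf Proof.} Let $B$ be such a matrix. For a vector $t$ indexed by the vertices of
$G$ and a new variable $t_w$, put $x:=t+t_w(e_a+e_b)$. For $\eps>0$, let $B'$ be
the matrix of the form $x^\top Bx+2\eps t_at_b$ in the variables $(t,t_w)$. Then
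$B'_{ab}=\eps$, $B'_{ww}=0$ and $B'_{wu}=B_{au}+B_{bu}$ for $u\ne w$, while the
other entries are unchanged. Hence $B'\in\cB(G')$.

In the variables $(x,t_w)$, the form equals
$$\Big(x^\top Bx-\frac\eps2(x_a-x_b)^2\Big)
+2\eps\Big(t_w-\frac{x_a+x_b}2\Big)^2.$$
For small $\eps$, the first term is a nonsingular form in $x$ with $k$ negative
eigenvalues. The second term adds one positive square. $\ \Box$

\begin{theorem}\label{T2}
For a polyhedron $Z$ and an integer $k\ge1$, the following statements are
equivalent.
\begin{enumerate}
\item[(i)] $Z$ is PL homeomorphic to $T_0(X)$ for a nonsingular copositive matrix
$X$ with $n_-(X)=k$.
\item[(ii)] $Z$ embeds in $\Sigma^{k-1}$.
\end{enumerate}
The matrix in (i) can be chosen nonnegative. If $Z$ is a closed manifold of
positive dimension, the equivalence also holds without the word ``nonsingular''.
\end{theorem}

{\bf Proof.} By Proposition \ref{P2} and Lemma \ref{Lman}, both versions of (i)
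imply (ii). For the converse, we may assume that $Z\subset\Sigma^{k-1}$.

Call a triangulation of $\Sigma^{k-1}$ \emph{admissible} if it is obtained from
the boundary complex of the cross-polytope by stellar subdivisions of edges.
Suppose that a function $g$ is affine on each simplex of an admissible
triangulation. If an edge $ab$ has $g(a)<0<g(b)$, subdivide it at the point where
$g$ vanishes. This reduces the number of such edges. After finitely many steps,
$g$ changes sign on no simplex, so $|g|$ is affine on each simplex. Applying this
to the difference of two functions that are affine on each simplex, we can make
their maximum and minimum affine on each simplex as well.

Write $Z=\bigcup_i\{y:\ g_{ij}(y)\le0\ \forall j\}$ with finitely many affine
functions $g_{ij}$, and set
$$f:=\min_i\max\{0,\ \max_jg_{ij}\}.$$
Then $f\ge0$, and $f$ vanishes exactly on $Z$. By the previous paragraph, $f$ is
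affine on each simplex of some admissible triangulation. Hence $Z$ is the union of
those simplices at all of whose vertices $f$ vanishes.

This triangulation is flag; let $G$ be its graph. Starting from $H_k$ and applying
Lemma \ref{Lsub} at each subdivision, we obtain a nonsingular $B\in\cB(G)$ with
$n_-(B)=k$. For small $\eps>0$, the nonnegative matrix
$$X:=B+\eps\,{\rm diag}\big(f(v),\ v\mbox{ a vertex of }G\big)$$
is nonsingular and has $n_-(X)=k$. Its normalized zeros are the points of
$\Delta(G)$ supported on the vertices with $f(v)=0$. They form a complex
isomorphic to our triangulation of $Z$. $\ \Box$

\medskip

For general $Z$, nonsingularity cannot simply be omitted. Indeed, appending zero
rows and columns to a matrix raises the dimension of $T_0$ and does not change
$n_-$.

\section{Minimal zeros graphs and planarity}

The proof of Theorem \ref{T2} chooses its own triangulation of $Z$, and hence its
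own minimal zeros graph. In this section, we show that for $k\le3$ the graph can
be prescribed.

We begin with two known facts on flag complexes (cf.\ \cite{DO,LN}), and include
their short proofs.

\begin{lemma}\label{Lrel}
Let $K$ be a flag complex which is a subcomplex of a simplicial complex $M$. Then
$M$ has a flag subdivision that contains $K$ as an induced subcomplex.
\end{lemma}

{\bf Proof.} Subdivide each simplex $\sigma\in M\setminus K$ at its barycenter
$b_\sigma$, in order of decreasing dimension. The simplices of the result are
spanned by a possibly empty simplex $\rho\in K$ and points
$b_{\sigma_1},\dots,b_{\sigma_j}$ with
$\rho\subset\sigma_1\subset\dots\subset\sigma_j$, $j\ge0$. In particular, $K$ is
an induced subcomplex. In any clique, the vertices from $K$ span a simplex of $K$,
and the barycenters correspond to a chain of simplices containing it. So the
clique spans a simplex. $\ \Box$

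\medskip

In a flag triangulation of the $2$-sphere, the neighbors of each vertex form an
induced cycle of length at least four, and the ends of each edge have exactly two
common neighbors.

\begin{lemma}\label{Lcon}
Every flag triangulation of the $2$-sphere, other than the octahedron, has an edge
whose contraction gives a flag triangulation of the $2$-sphere.
\end{lemma}

{\bf Proof.} Suppose that an edge $v'v''$ lies in no induced $4$-cycle. Its ends
have exactly two common neighbors, so contracting it to a vertex $v$ gives a
triangulated sphere. Let $C\cup\{v\}$ be a clique in it, with $v\notin C$. If
$x\in C$ were not adjacent to $v''$ and $y\in C$ were not adjacent to $v'$, then
$x,v',v'',y$ would be an induced $4$-cycle. Hence $C\cup\{v'\}$ or $C\cup\{v''\}$
spans a simplex before the contraction. So the new triangulation is flag.

Now suppose that every edge lies in an induced $4$-cycle. Among the discs bounded
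by induced $4$-cycles, choose a disc $D$ with the fewest triangles. Its boundary
$a,b,c,d$ has no chord, so $D$ has an interior vertex $v$. By minimality, every
induced $4$-cycle through $v$ has a vertex outside $D$. Its other two vertices are
then opposite vertices of the boundary of $D$.

Apply this to the edges at $v$. It follows that the neighbors of $v$ are
$a,b,c,d$, and that outside $D$ there are a common neighbor $x$ of $a,c$ and a
common neighbor $y$ of $b,d$. The paths $a,x,c$ and $b,y,d$ must meet, so $x=y$.
The vertices $v,a,b,c,d,x$ span an octahedral sphere, which must be the whole
triangulation. $\ \Box$

\medskip

The key step is to reverse a contraction without creating a negative eigenvalue.

\begin{proposition}\label{P3}
If $\Delta(G)$ is a $2$-sphere, then $\cB(G)$ contains a nonsingular matrix with
exactly three negative eigenvalues.
\end{proposition}

{\bf Proof.} We use induction on the number of vertices. For the octahedron, take
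$H_3$. Otherwise, contract an edge $v'v''$ to a vertex $v$ as in Lemma \ref{Lcon}.
Let $A$ be a matrix with the required properties for the smaller graph, and write
$\langle z,z'\rangle:=z^\top Az'$.

Let $a,b$ be the common neighbors of $v'$ and $v''$. The neighbors of $v$ form an
induced cycle
$$a,\ x_1,\dots,x_l,\ b,\ y_m,\dots,y_1\qquad(l,m\ge1).$$
In $G$, the $x_i$ are adjacent to $v'$ and not to $v''$, while the $y_j$ are
adjacent to $v''$ and not to $v'$. We first find a vector $\xi$ with
$\langle\xi,\xi\rangle=-1$ such that $g:=A\xi$ satisfies
\begin{equation}\label{signs}
g_v=g_a=g_b=0,\qquad g_{x_i}>0\ \ \forall i,\qquad g_{y_j}<0\ \ \forall j.
\end{equation}

Orthogonality below refers to $\langle\cdot,\cdot\rangle$. Since $A_{ab}>0$, the
span of $e_a,e_b$ has one positive and one negative square. Its orthogonal
complement is nondegenerate and contains $e_v$. So this complement contains a
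vector $\zeta$ with $\langle e_v,\zeta\rangle\ne0$. As
$\langle e_v,e_v\rangle=0$, the span of $e_v,\zeta$ also has one positive and one
negative square. Therefore
$$\Lambda:=\{e_a,e_b,e_v,\zeta\}^\perp$$
is nondegenerate and has exactly one negative square. Choose any $\xi\in\Lambda$
with $\langle\xi,\xi\rangle=-1$. Then $g_v=g_a=g_b=0$.

For $u\in\{x_1,\dots,x_l,y_1,\dots,y_m\}$, let $\bar e_u$ be the orthogonal
projection of $e_u$ onto $\Lambda$. Since $\langle e_u,e_v\rangle=0$, the
decomposition of $e_u$ has no $\zeta$-component:
$$e_u=\bar e_u+\frac{A_{ub}}{A_{ab}}\,e_a+\frac{A_{ua}}{A_{ab}}\,e_b
+\gamma_ue_v,\qquad\gamma_u\in\R.$$
For two such vertices $u,w$, it follows that
$$\langle\bar e_u,\bar e_w\rangle
=A_{uw}-\frac{A_{ua}A_{wb}+A_{ub}A_{wa}}{A_{ab}}.$$
In particular, $\langle\bar e_u,\bar e_u\rangle\le0$. The cycle is induced, so
$A_{x_ib}A_{x_{i+1}a}>0$ for $i<l$ and $A_{y_jb}A_{y_{j+1}a}>0$ for $j<m$. Also,
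$A_{x_1a}=A_{y_1a}=0<A_{x_1y_1}$. Hence
\begin{equation}\label{prod}
\langle\bar e_{x_i},\bar e_{x_{i+1}}\rangle<0,\qquad
\langle\bar e_{y_j},\bar e_{y_{j+1}}\rangle<0,\qquad
\langle\bar e_{x_1},\bar e_{y_1}\rangle>0.
\end{equation}

Write $\bar e_u=-g_u\xi+z_u$ with $z_u\in\Lambda\cap\xi^\perp$. The form is
positive definite on this subspace, and $\langle z_u,z_u\rangle\le g_u^2$. By the
Cauchy--Schwarz inequality,
$$\langle\bar e_u,\bar e_w\rangle=-g_ug_w+\langle z_u,z_w\rangle,\qquad
|\langle z_u,z_w\rangle|\le|g_ug_w|.$$
So whenever $\langle\bar e_u,\bar e_w\rangle\ne0$, the product $g_ug_w$ is nonzero
and has the opposite sign. Now (\ref{prod}) gives (\ref{signs}), after replacing
$\xi$ by $-\xi$ if necessary.

For $\eps>0$, define a symmetric matrix $B$ indexed by the vertices of $G$. It has
zero diagonal, agrees with $A$ outside the rows and columns $v',v''$, and has
$B_{v'v''}:=0$. For $u\ne v',v''$, set
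$$B_{v'u}:=A_{vu}+\eps\max\{-g_u,0\},\qquad
B_{v''u}:=A_{vu}+\eps\max\{g_u,0\}.$$
By (\ref{signs}), $B\in\cB(G)$.

Identify $v'$ with $v$, and replace the basis vector $e_{v''}$ by
$(e_{v''}-e_{v'})/\eps$. Since $g_v=0$, this shows that $B$ is congruent to
$$\begin{pmatrix}A_\eps&g\\ g^\top&0\end{pmatrix},\qquad
\mbox{where }A_\eps\to A\mbox{ as }\eps\to0.$$
The Schur complement $-g^\top A_\eps^{-1}g$ tends to $-\langle\xi,\xi\rangle=1$.
Thus, for small $\eps$, the matrix $B$ is nonsingular and $n_-(B)=n_-(A)=3$.
$\ \Box$

\medskip

Let $N[v]$ be the set consisting of a vertex $v$ and its neighbors. Call a vertex
$w$ \emph{redundant} if there is a clique $C\not\ni w$ such that
$$N[w]=\bigcap_{v\in C}N[v].$$
We allow $C=\emptyset$, which means that $w$ is adjacent to all other vertices.

Deleting a redundant vertex does not change $\nu$ (for the graph without vertices,
put $\nu=0$). Indeed, passing to a principal submatrix gives $\nu(G-w)\le\nu(G)$.
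Conversely, let $B\in\cB(G-w)$, and let $E$ be the identity matrix with the extra
column $\sum_{v\in C}e_v$. Then $E^\top BE\in\cB(G)$.

\begin{theorem}\label{T3}
Let $G$ be a graph and $k\in\{1,2,3\}$.
\begin{enumerate}
\item[(a)] If $\Delta(G)$ embeds in $\Sigma^{k-1}$, then some matrix in $\cB(G)$
has at most $k$ nonpositive eigenvalues. In particular, $\nu(G)\le k$.
\item[(b)] Suppose that $G$ has no redundant vertex and, if $k=3$, no clique of
size four. If $\nu(G)\le k$, then $\Delta(G)$ embeds in $\Sigma^{k-1}$.
\end{enumerate}
\end{theorem}

{\bf Proof.} (a) First let $k=3$. If $G$ has fewer than four vertices, add
isolated vertices to the embedding until it has four. Add edges to the embedded
graph until it is a maximal plane graph. Its faces then form a triangulation of
the sphere. The triangles of $\Delta(G)$ are faces from the start and remain
faces, so $\Delta(G)$ is a subcomplex. By Lemma \ref{Lrel}, $G$ is an induced
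subgraph of the graph of a flag triangulation of the sphere. Take the matrix given
by Proposition \ref{P3} for that graph. By interlacing, its principal submatrix on
the vertices of $G$ has at most three nonpositive eigenvalues.

For $k<3$, add $3-k$ pairs of new vertices, making each new vertex adjacent to all
vertices outside its pair. The new clique complex is an iterated suspension of
$\Delta(G)$, so it embeds in $\Sigma^2$. Every matrix for the new graph is a
direct sum of a matrix in $\cB(G)$ and $3-k$ positive multiples of $H_1$. The case
$k=3$ now gives the claim.

(b) Let $B\in\cB(G)$ and $n_-(B)\le k$. Suppose that a nonzero $z\in\ker B$ is
supported on a clique with at most three vertices. After a change of sign, either
$z\ge{\bf0}$ or $z$ has exactly one positive entry $z_w$. In the first case, $B$
has a zero column, and the corresponding vertex is redundant. In the second case,
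column $w$ of $B$ is a positive combination of the columns in
$C:=\{v:\ z_v<0\}$. Comparing the positions of the zeros shows that $w$ is
redundant. Hence no such $z$ exists.

If $k\le2$, any triangle would support a nonzero $z$ with $Vz={\bf0}$, where $V$
is defined for $X=B$ as in section 3. Lemma \ref{L1}(b) would then give
$Bz={\bf0}$. Thus, for each $k$, all cliques have at most three vertices, and $B$
is faithful. Proposition \ref{P2} and (\ref{BG}) complete the proof. $\ \Box$

\begin{corollary}\label{Cplanar}
A triangle-free graph is the minimal zeros graph of a copositive matrix with at
most three negative eigenvalues if and only if it is planar.
\end{corollary}

{\bf Proof.} The clique complex of a triangle-free graph is the graph itself. If
such a graph has a redundant vertex $w$, then $|C|\le1$, because $C\cup\{w\}$ is a
clique. So either the graph is a star with center $w$, or $w$ is an end of an
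isolated edge. Deleting $w$ changes neither planarity nor $\nu$. Delete redundant
vertices one at a time until none is left, and apply Theorem \ref{T3}. $\ \Box$

\medskip

The next corollary adapts an observation of Alon recorded in
\cite[Section 4]{KW}.

\begin{corollary}
Every graph $G$ with chromatic number $\chi$ has $\nu(G)\le2\chi$. Every nonplanar
bipartite graph has $\nu(G)=4$.
\end{corollary}

{\bf Proof.} By Theorem \ref{T3}(a), each color class has a matrix with at most
two nonpositive eigenvalues. Take the direct sum of these matrices, and put a
small positive number in the positions of the nonadjacent pairs from different
classes. The result lies in $\cB(G)$, and the positive eigenvalues stay positive.
This proves the first claim. The second follows from it and Corollary
\ref{Cplanar}. $\ \Box$

\section{Some remarks}

Theorems \ref{T1} and \ref{T2} hold for all $k\ge1$. Theorem \ref{T3} is limited
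to $k\le3$, and its part (b) excludes cliques of size four when $k=3$. The
following examples show that neither restriction can be dropped.

\medskip

{\bf Example 1.} There is a graph $G$ such that $\Delta(G)$ is a $3$-sphere and
$\nu(G)\ge5$.

Take a triangulated $3$-sphere in which a cycle of three edges forms a trefoil
knot (see \cite{HZ}). Subdivide one of these edges, and apply Lemma \ref{Lrel}
with $K$ equal to the resulting $4$-cycle. We obtain a flag $3$-sphere $\Delta(G)$
with a knotted cycle $a,b,c,d$.

Suppose that $B\in\cB(G)$ has $n_-(B)\le4$. By Lemma \ref{Lman} and Proposition
\ref{P2}, the map $\varphi:\Delta(G)\to\Sigma^3$ is injective. By invariance of
domain, it is a homeomorphism. If $Ve_a,Ve_b,Ve_c,Ve_d$ are linearly independent,
then the image of the cycle bounds the polyhedral disc
$$\Sigma^3\cap\big({\rm cone}\{Ve_a,Ve_b,Ve_c\}\cup
{\rm cone}\{Ve_a,Ve_c,Ve_d\}\big).$$
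Otherwise the image lies in a central hyperplane section of $\Sigma^3$. This
section is a polyhedral $2$-sphere, so the image again bounds a polyhedral disc.
In both cases the cycle is unknotted, which is a contradiction.

\medskip

{\bf Example 2.} Index a matrix $B$ by the twelve vectors in $\{-1,0,1\}^3$ with
exactly two nonzero entries, and set
$$B_{xy}:=|x^\top y|-x^\top y.$$
The first term depends only on the lines spanned by $x$ and $y$. On these six
lines it equals $2I+A$, where $A$ is the adjacency matrix of the octahedron. The
least eigenvalue of $A$ is $-2$, so this term is positive semidefinite. Hence
$n_-(B)\le3$.

In the graph $G(B)$, the sets $N[x]=\{y:\ x^\top y\ge0\}$ are distinct and have
seven elements each, so no vertex is redundant. However, the four vectors with
$x_1=1$ form a clique. Thus the clique complex contains a $3$-simplex and does not
embed in $\Sigma^2$.

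\medskip

After redundant vertices are deleted, Theorem \ref{T3} decides whether
$\nu(G)\le2$ for every graph, and whether $\nu(G)\le3$ for every graph without a
clique of size four. We leave open the description of the remaining graphs with
$\nu(G)=3$.

\end{document}
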